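# Efficient Estimation and Testing of Density Discontinuities without a Bandwidth: A Gamma Mixture Likelihood Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a jump in a density depend on a bandwidth that trades size against power. We show that unpenalized maximum likelihood removes this choice when the continuous part of the density is a heavy-tailed nonparametric mixture of gamma kernels. The jump has zero semiparametric information. Nevertheless, its maximum likelihood estimator is asymptotically normal at the rate $\sqrt{n/\log n}$ without bias, and the likelihood ratio statistic is asymptotically $\chi^2_1$. Both procedures are optimal, including constants. The efficient variance is a logarithmic mean determined by the two limits of the density. For an unknown location, we obtain the null law of the maximal likelihood ratio and the exact detection boundary. An unknown finite number of jumps can be estimated as precisely as if their number and locations were known.

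**Keywords:** discontinuous density; gamma kernel; manipulation test; nonparametric maximum likelihood; regression discontinuity design; Wilks' theorem.

**JEL Classification Codes:** C12; C13; C14. **MSC 2020 Codes:** 62G07; 62G10; 62G20.

## 1 Introduction

This paper seeks the most precise inference possible on jumps of a density on $\mathbb R_+$. Since McCrary (2008), a jump at the cutoff of a regression discontinuity design has been read as a sign of manipulation. Later tests are due to Otsu, Xu and Matsushita (2013), Cattaneo, Jansson and Ma (2020), Bugni and Canay (2021) and Firmin (2026), among others. Each needs a bandwidth or a number of neighbors.

Funke and Hirukawa (2016) split the gamma kernel of Chen (2000) at the cutoff and tune it by maximizing an estimate of power. Their limit theory covers nonrandom undersmoothing sequences and reaches jumps of larger order than $n^{-2/5}$. Their work raises two questions. Can the data find the amount of smoothing that gives the greatest attainable power while keeping the correct size? And, as they ask in closing, what can be done when the number and locations of the jumps are unknown?

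Some restriction on the density is unavoidable, since continuity alone admits no test with nontrivial power (see Bertanha and Moreira, 2020). We use the gamma kernel as a model. Without manipulation, the running variable is a target with an unknown distribution, multiplied by independent gamma noise. This is a version of the imprecise control of Lee (2008), and it allows a pole at the origin and a long tail. It also makes the density analytic away from its jumps, which is much stronger than the finite smoothness assumed in the papers above. Our rates do not hold under their assumptions.

We fit the model by the nonparametric likelihood of Kiefer and Wolfowitz (1956), studied for exponential kernels by Jewell (1982). Such estimators have nearly parametric Hellinger rates (Ghosal and van der Vaart, 2001) and limit their own complexity (Polyanskiy and Wu, 2020; Han, Shen and Wu, 2026). Their local errors are studied, by means of cutoff functions, in the preprint arXiv:2612.29396. Lambert and Tierney (1984) obtain root-$n$ normality for Poisson mixtures.

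Existing likelihood ratio theory does not cover a jump. Murphy and van der Vaart (2000) require positive information, and Chen and Liao (2014) treat irregular parameters with a sieve chosen by the user. Without a sieve, nonparametric likelihood ratios can have nonstandard limits (Banerjee and Wellner, 2001) or diverge (Zhang and Volgushev, 2025).

We make three contributions. First, we prove asymptotic normality and Wilks' theorem for a jump of any size at a known point. Second, we compute the information bound and show that the likelihood attains it, so the test is power-optimal with nothing tuned. Third, we solve the problem of unknown locations, both for barely detectable jumps and for an unknown number of fixed jumps.

Section 2 treats a known point and Section 3 treats unknown points. Section 4 concludes, and the Appendix contains all proofs.

We write $\mathcal F\zeta(\omega)=\int e^{-i\omega y}\zeta(dy)$ and call the support of $\mathcal F\zeta$ the spectrum of $\zeta$. Also, $\zeta(\psi)=\int\psi\,d\zeta$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The standard normal density, distribution function and upper $\alpha$-quantile are $\phi$, $\Phi$ and $z_\alpha$.

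## 2 Estimation and Inference at a Known Point

### 2.1 Setup

Fix a shape $a>0$, a bound $B>0$ and an interval $\mathcal C=[\underline c,\overline c]$ with $0<\underline c<\overline c<\infty$. For a finite measure $G$ on $\mathbb R$, let
$$f_G(x)=\int\frac{x^{a-1}\exp(-xe^{-t})}{e^{at}\,\Gamma(a)}\,G(dt).$$
The following assumptions involve a constant $M$, which no procedure uses.

**Assumption 1.** The observations $X_1,\dots,X_n$ are independent with density $f=e^Vf_G$, where $V(x)=\sum_{j=1}^m\theta_j\mathbf 1\{x\ge c_j\}$. The points $c_j\in\mathcal C$ are at least $1/M$ apart, and $|V|\le B-1/M$.

**Assumption 2.** $G(dt)\ge M^{-1}e^{-M|t|}dt$ and $\int e^{|t|/M}G(dt)\le M$.

The jumps $\theta_j$ may be zero, and $G$ may have atoms. Unless stated otherwise, $\theta_j$, $c_j$ and $G$ may vary with $n$, while $m$ and $M$ are fixed. The limit laws below are therefore uniform over the model.

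For heavy-tailed mixtures, Assumption 2 holds as soon as $a$ is large enough.

**Proposition 1.** *Let $f$ be fixed, and let $e^{-V}f$ be any scale mixture of gamma densities with a common shape $a_0<a$. Suppose that, for some $A>1$ and all large $x$,*
$$x^{-A}\le\Pr(X>x)\le x^{-1/A},\qquad \Pr(X<1/x)\le x^{-1/A}.$$
*Then $e^{-V}f=f_G$ for some $G$ satisfying Assumption 2.*

Examples are the Pareto II, $F$ and beta prime densities, including those with a pole at zero. Light-tailed densities and the lognormal are not covered.

For a step function $\tilde V$, define the profile log-likelihood
$$\mathcal L(\tilde V)=\max\Big\{\sum_{i=1}^n\log\big(e^{\tilde V}f_{\tilde G}\big)(X_i):\ \tilde G\ge0,\ \int e^{\tilde V}f_{\tilde G}=1\Big\}.$$
This is a concave program, and it has a solution with at most $n$ atoms (Lindsay, 1983). Any maximizer may be used.

In this section $m=1$ and $c=c_1$ is known. The parameter of interest is $\theta=\log\{f_+(c)/f_-(c)\}$, where $f_\pm(c)$ are the one-sided limits. Write $\mathcal L_c(\vartheta)=\mathcal L(\vartheta\mathbf 1\{\cdot\ge c\})$, let $\hat\theta$ maximize $\mathcal L_c$ over $[-B,B]$, and put
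$$LR_c(\vartheta)=2\{\mathcal L_c(\hat\theta)-\mathcal L_c(\vartheta)\},\qquad T(c)=\operatorname{sign}(\hat\theta)\sqrt{LR_c(0)}.$$

### 2.2 An Issue in Profiling Out the Mixture

Scores for $G$ approximate a step function arbitrarily well, so the efficient information for $\theta$ is zero. Inference is possible only because $G$ must stay nonnegative.

Informally, on the scale $\log x$ the gamma kernel damps frequency $\omega$ by about $e^{-\pi|\omega|/2}$. Sampling noise has size $n^{-1/2}$. A nonnegative mixture can therefore reproduce the noise below the frequency $(\log n)/\pi$, but not above it. A jump has Fourier transform of order $1/\omega$ and remains visible above that frequency.

The difficulty is the band near $(\log n)/\pi$. There the constraint binds and the fit is nonlinear in the data, and global error bounds are too large to show that the band is harmless. Moreover, a nonzero jump couples the low and high frequencies. Lemmas A5 and A6 deal with these two problems.

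### 2.3 Likelihood Estimation and Inference

Define
$$I(c)=\frac{c\,\log\{f_+(c)/f_-(c)\}}{1/f_-(c)-1/f_+(c)},$$
with $I(c)=cf(c)$ when there is no jump. Thus $1/I(c)$ is the logarithmic mean of $1/\{cf_-(c)\}$ and $1/\{cf_+(c)\}$. The standardized jump is $\tau_n=\theta\sqrt{nI(c)/\log n}$.

**Theorem 1.** *Under Assumptions 1–2 with $m=1$,*
$$\sqrt{\frac{nI(c)}{\log n}}\,(\hat\theta-\theta)\xrightarrow{d}N(0,1),\qquad LR_c(\theta)\xrightarrow{d}\chi_1^2 .$$
*If $\tau_n\to\tau\in\mathbb R$, then $T(c)\xrightarrow{d}N(\tau,1)$. If $|\tau_n|\to\infty$, then $|T(c)|\xrightarrow{p}\infty$.*

Hence $\{\vartheta:LR_c(\vartheta)\le z_{\alpha/2}^2\}$ is an asymptotically exact confidence set. It needs no bias correction and no variance estimate.

The proof also gives a version of the test that uses a single fit. Let $\hat f_0$ and $\hat F_0$ be the density and distribution function fitted without a jump, and let $F_n$ be the empirical distribution function. For bounded $\tau_n$,
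$$T(c)=\sqrt{\frac{n\log n}{c\hat f_0(c)}}\,\big\{\hat F_0(c)-F_n(c)\big\}+o_p(1).\tag{1}$$
Here $\hat F_0(c)$ is a finite weighted sum of incomplete gamma functions.

### 2.4 Power Optimality

The limits in Theorem 1 do not depend on $a$ or $B$. Under Proposition 1, every $a>a_0$ gives the same first-order inference. The next theorem shows that no other procedure improves on it.

**Theorem 2.** *Fix $f$ satisfying Assumptions 1–2 with $m=1$. For each $\tau\in\mathbb R$ and large $n$, there is a density $f_{n,\tau}$ with jump $\theta_{n,\tau}=\theta+\tau\sqrt{\log n/\{nI(c)\}}$ that satisfies the assumptions with $2M$ in place of $M$. Moreover, $f_{n,0}=f$ and, under $f$,*
$$\sum_{i=1}^n\log\frac{f_{n,\tau}}{f}(X_i)=\tau Z_n-\frac{\tau^2}2+o_p(1),\qquad Z_n\xrightarrow{d}N(0,1).$$
*The following bounds hold as a consequence.*

*(i) Let $\Lambda$ be a bounded, continuous, nonnegative loss that is a nondecreasing function of the absolute error. Every estimator $\tilde\theta$ satisfies*
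$$\sup_{\mathcal T\text{ finite}}\liminf_{n\to\infty}\max_{\tau\in\mathcal T}E_{f_{n,\tau}}\Lambda\Big(\sqrt{\tfrac{nI(c)}{\log n}}(\tilde\theta-\theta_{n,\tau})\Big)\ge\int\Lambda\phi ,$$
*and $\hat\theta$ attains equality.*

*(ii) Let $\theta=0$ and $\tau>0$. A test with asymptotic level $\alpha$ under $f$ has asymptotic power at most $\Phi(\tau-z_\alpha)$ against $f_{n,\tau}$. The test that rejects when $T(c)>z_\alpha$ attains this bound.*

The rate $\sqrt{n/\log n}$ is familiar from sinc-kernel estimation of analytic densities (Golubev and Levit, 1996). There the frequency cutoff is computed from a known smoothness class. Here the likelihood finds it.

## 3 Estimation and Inference When the Discontinuity Points Are Unknown

### 3.1 Testing for a Jump at an Unknown Point

Let $LR^*=\sup_{c\in\mathcal C}LR_c(0)$.

**Theorem 3.** *Let Assumptions 1–2 hold.*

*(i) If $m=0$, then for every real $x$,*
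$$\Pr\{LR^*\le2\log\log n+\log\log\log n+x\}\to\exp\Big\{-\frac{\log(\overline c/\underline c)}{\sqrt\pi}\,e^{-x/2}\Big\}.$$

*(ii) If $m=1$ and $\liminf\tau_n^2/(2\log\log n)>1$, the level-$\alpha$ test based on (i) has power tending to one.*

*(iii) Fix $f$ with $m=0$, and fix $\beta\in(0,1)$. There are finite sets of densities with one jump, satisfying the assumptions with $2M$ and having $\tau_n^2/(2\log\log n)\to\beta$ uniformly, with the following property. For every sequence of tests, the average power over the set minus the rejection probability under $f$ tends to zero.*

The detection boundary is therefore
$$|\theta|=\sqrt{\frac{2\log n\,\log\log n}{n\,cf(c)}}.$$
The centering in (i) is that of Darling and Erdős (1956). It arises here because $\mathcal C$ contains of order $\log n$ effectively independent locations.

### 3.2 An Unknown Number of Jumps

Consider the criterion $\mathcal L(\tilde V)-\tilde m(\log n)^5$ over step functions $\tilde V=\sum_{j\le\tilde m}\tilde\theta_j\mathbf 1\{\cdot\ge\tilde c_j\}$ with $\tilde c_j\in\mathcal C$ and $|\tilde V|\le B$. No bound on $\tilde m$ and no minimum spacing is imposed.

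Take any $\tilde V$ within one unit of the supremum, and call its jump points $\hat c_1<\dots<\hat c_{\hat m}$. Let $(\hat\theta_j)$ maximize $\mathcal L$ at these points, subject to the same bound $B$.

**Theorem 4.** *Let Assumptions 1–2 hold with $|\theta_j|\ge1/M$ for all $j$ and $c_1<\dots<c_m$. Then $\Pr(\hat m=m)\to1$ and $\hat c_j-c_j=O_p\{(\log n)^5/n\}$. The variables*
$$\sqrt{nI(c_j)/\log n}\;(\hat\theta_j-\theta_j),\qquad j=1,\dots,m,$$
*converge jointly to independent standard normal variables.*

Each jump thus has the same limit law as a single jump at a known point.

## 4 Conclusion

In heavy-tailed gamma mixtures, the nonnegativity of the mixing measure supplies exactly the smoothing that optimal inference on a jump requires. This holds for known and unknown locations.

The results are first-order. Their remainders vanish only logarithmically, and we have not studied finite-sample accuracy. Three extensions remain open: unrelated mixtures on the two sides of the cutoff, a growing shape $a$ that would accommodate finite smoothness, and multivariate running variables.

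## A Appendix

### A.1 List of Useful Formulae

**Conventions.** Put $Y_i=\log X_i$, $y_j=\log c_j$, $K=\log\mathcal C$ and $H_z=\mathbf 1\{\cdot\ge z\}$. The density of $Y_i$ is $q=wp$, where
$$w=\exp\Big(\sum_j\theta_jH_{y_j}\Big),\qquad p=k*G,\qquad k(y)=\frac{\exp(ay-e^y)}{\Gamma(a)}.$$
We identify densities with measures. Let $P_n$ be the empirical measure of the $Y_i$, and let $\xi=P_n-q$. Set
$$\ell=\log n,\quad L=\log\ell,\quad\Omega=\ell/\pi,\quad R=L^2,\quad r=L^5,\quad s=L^{11}.$$

The constant $C$ may change at each occurrence and depends only on $a,B,M,m,\mathcal C$. The symbol $\varepsilon$ denotes any bound of the form $\exp(-L^6/C)$. It absorbs factors $\ell^C$ and $e^{Cr}$, and it dominates every negative power of $n$. Inequalities are asserted for large $n$, and random ones hold on an event with probability tending to one.

**Gamma mixtures.** Let $\kappa(\omega)=\mathcal Fk(\omega)=\Gamma(a-i\omega)/\Gamma(a)$. Stirling's formula gives, for real $\omega$,
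$$|\kappa(\omega)|^{\pm1}\le C(1+|\omega|)^Ce^{\mp\pi|\omega|/2}.\tag{A1}$$
The function $1/\kappa$ is entire, and its bound holds on any fixed horizontal strip. Note that $e^{\pi\Omega/2}=\sqrt n$.

A mixture $\tilde p=k*\tilde G$ of bounded mass is analytic and bounded on $|\operatorname{Im}y|\le1$. Its derivatives are bounded in $L^1$ and $L^\infty$. Integration by parts gives
$$\mathcal F(H_z\tilde p)(\omega)=e^{-i\omega z}\tilde p(z)/(i\omega)+O(\omega^{-2}).\tag{A2}$$

For the true mixture, real $y$ and complex $|x|\le1/4$,
$$e^{-C(1+|y|)}\le p(y)\le Ce^{-|y|/C},\qquad\Big|\frac{p(y+x)}{p(y)}-1\Big|\le e^{C|x|(1+|\log p(y)|)}-1.\tag{A3}$$
The first part follows from Assumption 2. For the second, $p(y+x)/p(y)$ is the mean of $\exp\{ax-e^{y-t}(e^x-1)\}$ under the law $k(y-t)G(dt)/p(y)$. Under this law $\exp(e^{y-t}/2)$ has mean at most $C/p(y)$. By Jensen's inequality, $\exp(2|x|e^{y-t})$ then has mean at most $\{C/p(y)\}^{4|x|}$.

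**Weights.** Let $\chi(y)=\exp\{-y^2/(2R^2)\}$. Let $0\le\eta\le1$ be a smooth cutoff with bounded derivatives, equal to one on $[-r,r]$ and to zero off $[-r-1,r+1]$. Choose $C_1$ so that $p\ge e^{-C_1r}$ on the support of $\eta$, and put
$$p_*=p+e^{-C_1r},\qquad\varpi=\frac{\chi+e^{-L^2/5}}{p_*},\qquad\|F\|_\varpi^2=\int|F|^2\varpi .$$
By (A3), $\log p_*$ and $\log\varpi$ are $Cr$-Lipschitz and bounded in absolute value by $Cr$.

**Local kernels.** Call a kernel $Q(y,x)$ *local* if $|Q|\le\ell^C$ everywhere and $|Q(y,x)|\le\varepsilon(1+|y-x|)^{-4}$ for $|y-x|\ge C/r$. Compositions of local kernels are local. Call a function *local at $z$* if it is bounded by $\ell^C$ everywhere and by $\varepsilon(1+|y-z|)^{-3}$ for $|y-z|\ge C/r$.

For a local kernel $Q$ and $N\ge1$, the following hold.

- **(L1)** If $Q$ has operator norm at most $N$ on $L^2(dy)$, it has norm at most $CN$ on $L^2(\varpi)$ and on $L^2(1/p_*)$.
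- **(L2)** If $\sup_y\|Q(y,\cdot)\|_2\le N$, then $E\int|Q\xi|^2/p_*\le CrN^2/n$. Also, $E\|Q\xi\|_1\le\ell^C/\sqrt n$.

For (L1), cut the line into intervals of length $1/r$. The weights change by a bounded factor over a bounded number of adjacent intervals. The rest of the kernel contributes $\varepsilon$ by Young's inequality. For (L2), use $E|Q\xi(y)|^2\le n^{-1}\int|Q(y,x)|^2q(x)\,dx$, together with $q(x)/p_*(y)\le C\min(1,e^{Cr-|y|/C})$ for $|x-y|\le C/r$.

**Localized projections.** Let $S(y)=\{\sin(sy/N_0)/(sy/N_0)\}^{N_0}$ with $N_0=2\lfloor L^6/6\rfloor$. This is the characteristic function of a probability law on $[-s,s]$, and $S(y)\le(3r|y|)^{-N_0}$.

For $2s\le A\le2\Omega$, put $\varphi_A(y)=S(y)\sin(Ay)/(\pi y)$. Then $0\le\mathcal F\varphi_A\le1$, with value one for $|\omega|\le A-s$ and zero for $|\omega|\ge A+s$. Convolution with $\varphi_A$ or $\varphi_A'$ has a local kernel.

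Let $PW_A$ be the space of $L^2$ functions with spectrum in $[-A,A]$. As a subspace of $L^2(w)$, it has a real symmetric reproducing kernel $\mathcal K_A$ with $|\mathcal K_A|\le CA$. Define
$$\Pi_A\zeta(y)=\int\mathcal K_A(y,x)S(y-x)\,\zeta(dx),\qquad\Pi=\Pi_\Omega .$$
This kernel is local and has three further properties.

- **(P1)** $\Pi_A\zeta$ has spectrum in $[-A-s,A+s]$.
- **(P2)** If $F$ is bounded with spectrum in $[-A+s,A-s]$, then $\Pi_A(wF)=F$, because $F\,S(y-\cdot)\in PW_A$. By symmetry, $\mathcal F(\zeta-w\Pi_A\zeta)$ vanishes on that interval for every finite signed measure $\zeta$.
- **(P3)** The map $F\mapsto\Pi_A(wF)$ is an average, over $|\lambda|\le s$, of the orthogonal projections in $L^2(w)$ onto functions with spectrum in $[\lambda-A,\lambda+A]$. This follows by writing $S$ as a characteristic function.

### A.2 Proof of Proposition 1

Normalize the shape-$a_0$ mixture to be a probability law. On the log scale it is the law of $T_0+\log U$, where $U$ is gamma with shape $a_0$ and is independent of $T_0$. Its tails are within constant factors of those of $\log X$.

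The variable $U$ is distributed as a gamma variable of shape $a$ times an independent $\mathrm{Beta}(a_0,a-a_0)$ variable. The logarithm of the latter has density at least $e^{a_0x}/C$ on $x\le-1$. Hence $G$ exists and has a density at least
$$C^{-1}E\big[e^{a_0(t-T_0)}\mathbf 1\{T_0\ge t+1\}\big].$$

For large $t$,
$$\Pr(T_0>t+1)\ge\Pr(T_0+\log U>2t)-\Pr(\log U>t-1)\ge e^{-2At}/C,$$
while $\Pr(T_0>3A^2t)\le Ce^{-3At}$. So $T_0\in(t+1,3A^2t]$ with probability at least $e^{-2At}/C$. This gives the lower bound in Assumption 2 for $t\ge t_0$, say. Using the same event at $t_0$ gives it for $t<t_0$.

Finally, $\log X$ has a finite moment generating function near zero. By independence, so does $G$. ∎

### A.3 Proof of Theorem 1

The proof uses eight lemmas, stated generally enough to serve Theorems 2–4 as well. The first is a standard bracketing bound (cf. Wong and Shen, 1995).

**Lemma A1.** *With probability tending to one,*
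$$P_n\log(\tilde q/q)+d_H^2(\tilde q,q)\le C(\ell^4+\tilde m\ell)/n$$
*for all $\tilde m\ge0$ and all densities $\tilde q=\tilde w\,(k*\tilde G)$ such that $\log\tilde w$ is a step function bounded by $B$ with $\tilde m$ jumps, all in $K$.*

*Proof.* All observations lie in $[-\ell^2,\ell^2]$ with probability tending to one. On each unit subinterval, approximate $k*\tilde G$ by its Taylor polynomial of degree $C\ell$ at the midpoint, with coefficients rounded to multiples of $n^{-3}$. The error is at most $Cn^{-3}$. Cut $K$ into cells of length $n^{-3}$. Replace $\tilde w$ by $e^B$ on cells that contain a jump, and round its levels upward to multiples of $n^{-3}$ elsewhere.

This produces $\exp\{C(\ell^4+\tilde m\ell)\}$ functions $\bar q$ supported on $[-\ell^2,\ell^2]$. On that interval, each $\tilde q$ lies below some $\bar q$ at $L^1$ distance at most $C(\tilde m+1)\ell^2n^{-3}$. Hence
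$$\int\sqrt{\bar qq}\le1-\tfrac12d_H^2(\tilde q,q)+(\tilde m+1)/n.$$
Since $E\prod_i\sqrt{\bar q/q}(Y_i)=(\int\sqrt{\bar qq})^n$, Markov's inequality and a union bound over $\bar q$ and $\tilde m$ finish the proof. ∎

**Lemma A2.** *Let $\tilde q=\tilde w\tilde p$, where $\tilde p$ is a mixture of bounded mass and $|\log\tilde w|\le B$. Suppose that $\log(\tilde w/w)=\sum_j\delta_jH_{z_j}$ for a bounded number of points $z_j\in K$ that are at least $1/C$ apart. Then $|\delta|\le C\ell\|\tilde q-q\|_1+\ell^C/n$.*

*Proof.* Since $\delta$ is bounded, we may assume that $\|\tilde q-q\|_1$ is below a small constant. Then $\tilde p(z_j)\ge1/C$, because $\tilde p$ is Lipschitz.

Write $\tilde w/w-1=\sum d_jH_{z_j}$, so that $|\delta|\le C|d|$ and $(\tilde q-q)/w=\tilde p-p+\sum d_jH_{z_j}\tilde p$. For $2\Omega\le\omega\le3\Omega$, (A1) and (A2) give
$$\Big|\sum_jd_j\tilde p(z_j)e^{-i\omega z_j}\Big|\le C\ell\|\tilde q-q\|_1+\ell^C/n+C|d|/\ell.$$
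The mean square of the left side over these $\omega$ is at least $|d|^2/C$. ∎

**The fitted mixture.** Call a weight $\tilde w$ as in Lemma A1 *admissible* if
$$\log(\tilde w/w)=\sum_j\delta_jH_{z_j}+V_0,\qquad|\delta|\le\ell^4/\sqrt n .$$
Here there are at most $m+1$ points $z_j\in K$. The function $V_0$ is a bounded step function with at most $2m$ jumps that vanishes outside the $\ell^6/n$-neighborhoods of the $y_j$. All bounds below hold simultaneously for all admissible $\tilde w$.

We work on the event that these neighborhoods contain at most $\ell^7$ observations and
$$\sup_y|\xi(H_y)|+\int e^{|y|/C}|\xi(H_y)|\,dy\le\ell/\sqrt n .$$
Its probability tends to one by (A3), Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality.

By scaling, the fitted measure $\hat G$ maximizes
$$\mathbb M(\tilde w,\tilde G)=P_n\log\{\tilde w(k*\tilde G)\}-\int\tilde w(k*\tilde G)$$
over all finite measures. Put
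$$\hat p=k*\hat G,\quad u=\hat p-p,\quad\nu=P_n-\tilde w\hat p,\quad\mu=\nu/\hat p,\quad D(t)=\mu\{k(\cdot-t)\}.$$

Expanding the exponential gives
$$\mathbb M(\tilde w,G)-\mathbb M(w,G)=\sum_j\delta_j\xi(H_{z_j})+O(\ell^C/n)=O(\ell^C/n).$$
Lemma A1 then bounds both $\mathbb M(\tilde w,\hat G)-\mathbb M(\tilde w,G)$ and $d_H^2(\tilde w\hat p,q)$ by $\ell^C/n$. The same bound follows for $d_H^2(\hat p,p)$. Thus $|\mathcal Fu|\le\min(\ell^C/\sqrt n,C|\kappa|)$, and
$$\int(1+|\omega|)|\mathcal Fu|\le\frac{\ell^C}{\sqrt n},\qquad\int_{|\omega|>\Omega+s}(1+|\omega|)|\mathcal Fu|\le\frac\varepsilon{\sqrt n}.\tag{A4}$$
In particular $|u|+|u'|\le\ell^C/\sqrt n$. It follows that $\hat p\le2p_*$ and $\int u^2/p_*\le Cd_H^2(\hat p,p)\le\ell^C/n$.

We have $\xi(\psi)=\int\psi'(y)\xi(H_y)\,dy$ and $|\tilde q-q|\le(\sqrt{\tilde q}-\sqrt q)^2+2\sqrt q\,|\sqrt{\tilde q}-\sqrt q|$. With $\tilde q=\tilde w\hat p$, these give
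$$|\nu(\psi)|\le\frac{\ell^C}{\sqrt n}\sup_y\big(e^{-|y|/C}+n^{-1/2}\big)\big(|\psi(y)|+|\psi'(y)|\big).\tag{A5}$$

The first-order conditions for $\hat G$ are $D\le0$ and $\int D\,d\hat G=0$. The first implies $|\mu|([y,y+1])\le C$ for all $y$. Since $x\ge1+\log x$,
$$\int|D|\,dG=\int\tilde wp-P_n(p/\hat p)\le\mathbb M(\tilde w,\hat G)-\mathbb M(\tilde w,G).$$
Assumption 2 therefore gives
$$\int|D(t)|e^{-M|t|}dt\le\ell^C/n.\tag{A6}$$

Finally, $\mu=\nu/p-(u/p)\mu$. Apply this identity twice, and write $\|\psi\|_*=\sup_ye^{C|y|}(|\psi|+|\psi'|)$ with $C$ large. Then
$$|\mu(\psi)|\le\ell^Cn^{-1/2}\|\psi\|_*,\qquad|\mu(\psi)-\nu(\psi/p)|\le\ell^Cn^{-1}\|\psi\|_*.\tag{A7}$$

**Lemma A3.** *Let $W=\mathbf 1_{[-L^6,L^6]}*\phi$, and define $p_0$ by $\mathcal Fp_0=\mathbf 1_{[-s/2,s/2]}\mathcal Fp$. Suppose that $|F|\le\ell^C$ and that $F$ has spectrum in $[-\Omega+s,\Omega-s]$. Then*

*(i) $WFp_0=k*g$, where $|g(t)|\le\varepsilon\sqrt n\,e^{-M|t|}$ and $g$ is real if $F$ is real;*

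*(ii) $|\nu(F)|\le\varepsilon/\sqrt n$.*

*Proof.* (i) The transform $\mathcal F(Fp_0)$ is supported in $|\omega|\le\Omega-s/2$. By Parseval's identity, its $L^1$ norm is at most $\ell^C$. The function $\mathcal FW$ is entire, and $|\mathcal FW(\omega)|\le\exp\{CL^6-(\operatorname{Re}\omega)^2/2\}$ on $|\operatorname{Im}\omega|\le M$.

Define $g$ by $\mathcal Fg=\mathcal F(WFp_0)/\kappa$, and move the inversion integral to $\operatorname{Im}\omega=\pm M$. By (A1),
$$|g(t)|\le\exp\{CL^6+\pi(\Omega-s/2)/2-M|t|\}\le\varepsilon\sqrt n\,e^{-M|t|}.$$

(ii) Bernstein's inequality for band-limited functions gives $|F'|\le\ell^C$. So $|\nu\{(1-W)F\}|\le\varepsilon/\sqrt n$ by (A5). Next,
$$\nu(WF)=\mu(WF\hat p)=\int gD+\mu\{WF(\hat p-p_0)\}.$$
The first term is $O(\varepsilon/\sqrt n)$ by (A6). By (A1) and (A4), $\hat p-p_0$ and its derivative are $O(e^{-s/2})$. Since $\|W\|_*\le e^{CL^6}$, the second term is $O(\varepsilon/\sqrt n)$ by (A7). ∎

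Thus $u$ has almost no frequencies above $\Omega+s$, and $\nu$ has almost none below $\Omega-s$. Call a real pair $(u_1,\nu_1)$ *complementary* if $u_1$ satisfies (A4) and
$$|\mathcal F\nu_1(\omega)|\le\frac{\ell^C(1+|\omega|)}{\sqrt n}\ \text{ for all }\omega,\qquad|\mathcal F\nu_1(\omega)|\le\frac\varepsilon{\sqrt n}\ \text{ for }|\omega|\le\Omega-s.$$
The pair $(u,\nu)$ is complementary. Such a pair interacts only near the frequencies $\pm\Omega$. To isolate that band, define
$$\zeta^\flat=\varphi_{3s}*(e^{-i\Omega\cdot}\zeta),\qquad\langle u_1,\nu_1\rangle_\flat=2\operatorname{Re}\int\frac{\eta\chi}p\,u_1^\flat\,\overline{\nu_1^\flat}.$$
Note that $|\langle u_1,\nu_1\rangle_\flat|\le4\|u_1^\flat\|_\varpi\|\nu_1^\flat\|_\varpi$.

**Lemma A4.** *Let $\Sigma\subset\mathbb R$ be symmetric and contain $[\Omega-4s,\Omega+4s]$. For $\omega\in\Sigma$, let $\sigma(\cdot,\omega)$ be analytic on $|\operatorname{Re}y|\le r+2$, $|\operatorname{Im}y|\le1$, and bounded there by $C\exp\{-(\operatorname{Re}y)^2/(4R^2)\}$. Suppose that $\sigma(y,-\omega)=\overline{\sigma(y,\omega)}$ for real $y$. Then, for a complementary pair,*
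$$\frac1{2\pi}\int_\Sigma\mathcal Fu_1(\omega)\,\nu_1\Big\{\frac{\eta\,\sigma(\cdot,\omega)e^{i\omega\cdot}}p\Big\}d\omega=2\operatorname{Re}\int\frac\eta p\,(\mathsf Tu_1^\flat)\,\overline{\nu_1^\flat}+O(\varepsilon/n),$$
*where $\mathsf TF(y)=(2\pi)^{-1}\int\sigma(y,\Omega+\lambda)\mathcal FF(\lambda)e^{i\lambda y}d\lambda$.*

*Proof.* Put $\alpha_\omega=\eta\sigma(\cdot,\omega)/p$. By (A3), $1/p$ is analytic and bounded by $e^{Cr}$ on $|\operatorname{Re}y|\le r+2$, $|\operatorname{Im}y|\le1/(Cr)$. Integration by parts gives $|\mathcal F\alpha_\omega(\lambda)|\le e^{Cr}(1+|\lambda|)^{-6}$.

For $|\lambda|\ge s$, shift the segment $[-r,r]$ of the Fourier integral vertically by $1/(Cr)$. The shifted segment contributes at most $e^{Cr-s/(Cr)}$. The remaining pieces contribute at most $e^{Cr-r^2/(4R^2)}$. Both are of the form $\varepsilon$. Taking a geometric mean with the previous bound gives $|\mathcal F\alpha_\omega(\lambda)|\le\varepsilon(1+|\lambda|)^{-3}$ for $|\lambda|\ge s$.

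The left side of the claimed identity equals
$$(2\pi)^{-2}\iint\mathcal Fu_1(\omega)\,\mathcal F\alpha_\omega(\lambda)\,\overline{\mathcal F\nu_1(\omega+\lambda)}\,d\lambda\,d\omega .$$
Each of the regions $|\lambda|>s$, $|\omega|>\Omega+s$ and $|\omega+\lambda|<\Omega-s$ contributes $O(\varepsilon/n)$ to the integral of the absolute value. Outside these regions, $\omega$ and $\omega+\lambda$ are both within $2s$ of $\Omega$, or both within $2s$ of $-\Omega$. We may therefore insert the factor
$$\sum_\pm\mathcal F\varphi_{3s}(\omega\mp\Omega)\,\mathcal F\varphi_{3s}(\omega+\lambda\mp\Omega).$$
The two resulting terms are complex conjugates, and Parseval's identity gives the result. ∎

The next lemma extracts an inequality for the band from the constraint $\hat G\ge0$.

**Lemma A5.** $\ \langle u,\nu\rangle_\flat\ge-CL^{-1}\|u^\flat\|_\varpi\|\nu^\flat\|_\varpi-\varepsilon/n$.

*Proof.* *Step 1: localized first-order conditions.* Let $\psi_\omega=k*\{\chi(\cdot+\log\Omega)e^{i\omega\cdot}\}$. Since $D\le0$, with equality $\hat G$-almost everywhere,
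$$0\le\int\chi(t+\log\Omega)D(t)\,(\hat G-G)(dt)=\frac1{2\pi}\int\mathcal F(\hat G-G)(\omega)\,\mu(\psi_\omega)\,d\omega .\tag{A8}$$
Here $\mathcal F(\hat G-G)=\mathcal Fu/\kappa$ is bounded, and $\mu(\psi_\omega)=\int\chi(t+\log\Omega)D(t)e^{i\omega t}dt$.

For $|\omega|\le\Omega/2$, these two factors are at most $n^{-1/4+o(1)}$ and $n^{-1+o(1)}$, by (A1) and (A6). The function $D$ is analytic and bounded on $|\operatorname{Im}t|\le1$, so $|\mu(\psi_\omega)|\le CRe^{-|\omega|}$. The range $|\omega|\ge4\Omega$ thus contributes at most $n^{-4/\pi+o(1)}$. Up to $O(\varepsilon/n)$, we may restrict (A8) to $\Sigma=\{\Omega/2\le|\omega|\le4\Omega\}$.

*Step 2: the form of $\psi_\omega$.* Let $\gamma$ be the $N(0,R^{-2})$ density, and put $\rho(\omega,x)=\Omega^{ix}\kappa(\omega+x)/\kappa(\omega)$. Then
$$\psi_\omega(y)=\kappa(\omega)e^{i\omega y}\int\rho(\omega,x)e^{ixy}\gamma(x)\,dx.\tag{A9}$$
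For complex $\omega$ within $\Omega/8$ of $\Sigma$, and for $|\operatorname{Re}y|\le2\ell L$ and $|\operatorname{Im}y|\le1$, define
$$\sigma(y,\omega)=\chi(y)\int_{-\Omega/8}^{\Omega/8}\rho(\omega,x+iy/R^2)\,\gamma(x)\,dx .$$

With $\Psi=\Gamma'/\Gamma$,
$$\log\rho(\omega,x)=i\int_0^x\{\log\Omega-\Psi(a-i\omega-ix')\}\,dx'.$$
In the range used here, the argument of $\Psi$ has modulus of order $\Omega$ and lies in a fixed sector that avoids the negative axis. So $\Psi=\log\Omega+O(1)$ and $|\log\rho(\omega,x)|\le C|x|$. This cancellation is the reason for the shift by $\log\Omega$.

It follows that $|\sigma(y,\omega)|\le C\exp\{-(\operatorname{Re}y)^2/(4R^2)\}$. Treating $|y|\le L^3$ and $|y|>L^3$ separately, we also obtain, for real $y$,
$$|\sigma(y,\omega)-\chi(y)|\le CL^{-1}\{\chi(y)+e^{-L^2/5}\}.\tag{A10}$$
The symmetry required in Lemma A4 follows from $\overline{\kappa(\omega)}=\kappa(-\bar\omega)$.

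Now take $\omega\in\Sigma$ and real $|y|\le2\ell L$. In (A9), move the segment $[-\Omega/8,\Omega/8]$ by $iy/R^2$. The tails and vertical sides contribute at most $\exp(C\Omega-R^2\Omega^2/128)$. Hence
$$\psi_\omega(y)=\kappa(\omega)e^{i\omega y}\sigma(y,\omega)+O(e^{-\ell^2}).$$

For all $y$, we also have $|\psi_\omega(y)|\le e^{CR^2-a|y|}$. Since $|\mu|$ is locally bounded, a smooth cutoff at $|y|=\ell L$ changes $\mu(\psi_\omega)$ by $O(n^{-2})$. By (A7) and the Gaussian bound on $\sigma$, we may next replace that cutoff by $\eta$, and then $\mu$ by $\nu/p$. This gives
$$\mu(\psi_\omega)=\kappa(\omega)\big[\nu\{\eta\sigma(\cdot,\omega)e^{i\omega\cdot}/p\}+O(\varepsilon/\sqrt n)\big]+O(n^{-2}).$$
From (A4), (A8) and Lemma A4,
$$2\operatorname{Re}\int\frac\eta p(\mathsf Tu^\flat)\overline{\nu^\flat}\ge-\varepsilon/n.$$

*Step 3: replacing $\mathsf T$ by $\chi$.* Expand $\sigma(y,\Omega+\lambda)-\chi(y)=\sum_{j\ge0}\sigma_j(y)\lambda^j$. By (A10) and Cauchy's estimate, $|\eta\sigma_j/p|\le CL^{-1}(8/\Omega)^j\varpi$.

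A function $F$ with spectrum in $[-4s,4s]$ satisfies $F'=\varphi_{5s}'*F$. Applying (L1) repeatedly gives $\|F^{(j)}\|_\varpi\le(Cs)^j\|F\|_\varpi$. Since
$$\mathsf Tu^\flat-\chi u^\flat=\sum_{j\ge0}\sigma_j\,(-i\partial_y)^ju^\flat$$
and $s/\Omega\to0$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A6.** *Up to a measure of total variation $\ell^C/n$,*
$$\nu=\xi-w\Pi\xi+\Delta,\qquad\|\Delta\|_\varpi\le L^C\big(n^{-1/2}+|\delta|\ell^{-1/2}\big).$$

*Proof.* Put $\zeta=\xi-w\sum_j\delta_jH_{z_j}\hat p$ and $v=u-\Pi\zeta$. Up to total variation $\ell^C/n$,
$$\nu=\zeta-wu=(\zeta-w\Pi\zeta)-wv.\tag{A11}$$
The omitted measure changes $\nu^\flat$ by $n^{-1+o(1)}$ in the norm $\|\cdot\|_\varpi$, which is negligible below.

*Step 1: the linear terms.* Write $H_z\hat p=F_z+b_z$ with $F_z=\varphi_{\Omega/2}*(H_z\hat p)$. By (A2), $\|b_z\|_2^2\le C/\ell$. By locality and (A1), $b_z$ has $L^2$ norm at most $\varepsilon$ off $[z-1,z+1]$. Hence $\int b_z^2/p_*\le C/\ell$. Also, $F_z^\flat=0$ and $\Pi(wF_z)=F_z$.

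By (P3), $\Pi$ is bounded on $L^2$. The maps $\xi\mapsto(\Pi\xi)^\flat$ and $\xi\mapsto(\xi-w\Pi\xi)^\flat$ therefore have local kernels whose rows have $L^2$ norm at most $C\sqrt s$. By (L1), (L2) and Markov's inequality,
$$U:=\|(\Pi\zeta)^\flat\|_\varpi+\|(\zeta-w\Pi\zeta)^\flat\|_\varpi+n^{-1/2}\le L^C\big(n^{-1/2}+|\delta|\ell^{-1/2}\big).$$
The same tools give the rough bounds $\|\Pi\zeta\|_1+\|v\|_1\le\ell^C/\sqrt n$ and $\int v^2/p_*\le\ell^C/n$.

*Step 2: the nonlinear term.* By (P1), (P2), (A11) and Lemma A3, the pair $(v,wv)$ is complementary. Lemma A4 with $\sigma=\chi$ and $\Sigma=\mathbb R$ gives
$$\langle v,wv\rangle_\flat=\int\frac{\eta\chi wv^2}p+O(\varepsilon/n)\ge\frac{\|v\|_\varpi^2}C-\frac1n .$$
The last step uses $e^{-L^2/5}\int v^2/p_*=o(1/n)$.

Next substitute $u=\Pi\zeta+v$ and (A11) into Lemma A5. By (L1), $\|v^\flat\|_\varpi+\|(wv)^\flat\|_\varpi\le C\|v\|_\varpi$. Therefore
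$$\langle v,wv\rangle_\flat\le CU(U+\|v\|_\varpi)+CL^{-1}(U+\|v\|_\varpi)^2 .$$
The two displays imply $\|v\|_\varpi\le CU$. The lemma follows with
$$\Delta=-wv-w\sum_j\delta_j\{b_{z_j}-\Pi(wb_{z_j})\}.\qquad∎$$

We now compute the information. Let $E_z\in L^2$ have transform $e^{-i\omega z}\mathbf 1\{|\omega|>1\}/(i\omega)$. Then $H_z-E_z$ is bounded and has spectrum in $[-1,1]$. The next proof uses Carleman's classical reduction to a scalar Riemann–Hilbert problem.

**Lemma A7.** *Let $w_z=w_-e^{\theta H_z}$ for a constant $w_->0$. For $A\ge1$, the squared distance from $E_z$ to $PW_A$ in $L^2(w_z)$ is*
$$\frac{w_-}{\pi A}\cdot\frac{\theta}{1-e^{-\theta}},$$
*where the last factor is one if $\theta=0$.*

*Proof.* By translation, dilation and scaling, we may take $z=0$, $A=1$ and $w_-=1$. The case $\theta=0$ is Parseval's identity, so let $\theta\ne0$.

Put $\beta=-\theta/(2\pi)$ and $\Xi(\lambda)=\{(\lambda-1)/(\lambda+1)\}^{i\beta}$, with the principal branch. This function is bounded and analytic off $[-1,1]$. Its boundary values on $(-1,1)$ from above and below are $e^{\pm\theta/2}\Xi_0$, where $\Xi_0(\lambda)=\{(1-\lambda)/(1+\lambda)\}^{i\beta}$. Define
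$$\Theta_\pm(\lambda)=\frac{\Xi(\lambda)-e^{\pm\theta/2}}{2i\lambda\sinh(\theta/2)},\qquad\pm\operatorname{Im}\lambda>0 .$$
Both functions are $O\{(1+|\lambda|)^{-1}\}$. By the Paley–Wiener theorem, there is $h\in L^2$ with $\mathcal F(hH_0)=\Theta_-$ and $\mathcal F\{h(1-H_0)\}=-\Theta_+$.

For $|\lambda|>1$, we have $\mathcal Fh=\Theta_--\Theta_+=1/(i\lambda)$. So $E_0-h\in PW_1$. Moreover, $\mathcal F(w_0h)=e^\theta\Theta_--\Theta_+$ vanishes on $(-1,1)$ and equals $e^{\theta/2}\Xi(\lambda)/(i\lambda)$ outside. Hence $h$ is the residual of the projection.

Its squared norm is $\int w_0hE_0$. With the substitution $x=1/\lambda$, this equals
$$\frac{e^{\theta/2}}{2\pi}\int_{-1}^1\Xi_0(x)\,dx=\frac{e^{\theta/2}}\pi\,\Gamma(1+i\beta)\Gamma(1-i\beta)=\frac{e^{\theta/2}}{\pi}\,\frac{\theta/2}{\sinh(\theta/2)}.\qquad∎$$

**The efficient score.** We consider two cases.

- **(a)** The points $z_j$ are the $y_j$, and $z$ is one of them.
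- **(b)** We have $m=0$, and there is a single point $z_1=z$, which is arbitrary in $K$.

Let $w_z$ be the two-valued weight that agrees with $w$ near $z$. Build $\Pi_A^z$ from $w_z$ in place of $w$, and write $I_z=I(e^z)$. Define
$$h_z=H_z-\Pi^z_{\Omega+2s}(w_zH_z),\qquad h_z^-=H_z-\Pi^z_{\Omega-2s}(w_zH_z).$$
Both functions are local at $z$, because $\Pi_A^zw_z=1$. By (P2), $H_z$ may be replaced by $E_z$ in these definitions.

Let $h_z^\circ$ be the residual of $E_z$ after projection onto $PW_\Omega$ in $L^2(w_z)$. By (P3), each of $h_z$, $h_z^-$ and $h_z^\circ$ is an average of residuals from subspaces lying between $PW_{\Omega-3s}$ and $PW_{\Omega+3s}$. Lemma A7 and Pythagoras' theorem give
$$\|h_z-h_z^\circ\|_2+\|h_z^--h_z^\circ\|_2\le\frac{C\sqrt s}\ell,\qquad p(z)\int w_zE_zh_z=\frac{I_z}\ell\Big\{1+O\Big(\frac s\ell\Big)\Big\}.\tag{A12}$$

Also by (P3), $\mathcal F(w_zh_z)$ vanishes on $|\omega|<\Omega+s$. Together with locality, these facts give
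$$\int h_zq=O(\varepsilon),\qquad\int h_z^2q=\frac{I_z}\ell\{1+O(1/r)\}.$$
Since $|h_z|\le\ell^C$, Lindeberg's theorem yields
$$Z_z:=\sqrt{n\ell/I_z}\;\xi(h_z)\xrightarrow{d}N(0,1).$$

**Lemma A8.** *Put $t_j=\delta_j\sqrt{nI_{z_j}/\ell}$. In cases (a) and (b), with $z=z_j$,*
$$\sqrt{n\ell/I_z}\;\nu(H_z)=Z_z-t_j+O(\ell^{-1/3})(1+|t|).$$
*This holds uniformly over admissible weights, and in case (b) uniformly over $z\in K$.*

*Proof.* Put $\psi=h_z^--h_z$ and split $H_z=(H_z-h_z^-)+\psi+h_z$. By (P1) and Lemma A3, $\nu(H_z-h_z^-)=O(\varepsilon/\sqrt n)$.

The function $\psi$ is local at $z$, and $\|\psi\|_2\le L^C/\ell$ by (A12). Let $\tilde\psi=\psi-\Pi(w\psi)$. Lemma A6 gives
$$\nu(\psi)=\xi(\tilde\psi)+O(L^C/\ell)\big(n^{-1/2}+|\delta|\ell^{-1/2}\big).$$
In case (a), Chebyshev's inequality gives $|\xi(\tilde\psi)|\le L^C/(\ell\sqrt n)$.

In case (b), $\Pi_A$ is convolution with $\varphi_A$. So $\tilde\psi$ is the translate by $z$ of a fixed band-limited function with $\|\tilde\psi''\|_1\le\ell^C$. Hence $\xi(\tilde\psi)$ is Lipschitz in $z$ with constant $\ell^C/\sqrt n$. Bernstein's exponential inequality on a grid of $\ell^C$ points then gives the same bound uniformly in $z$.

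Finally, by (A11),
$$\nu(h_z)=\xi(h_z)-\int wuh_z-\sum_{j'}\delta_{j'}\int wH_{z_{j'}}\hat p\,h_z+O(\ell^C/n).$$
Locality lets us replace $w$ by $w_z$ in these integrals. Recall that $w_zh_z$ has no frequencies below $\Omega+s$. The first integral is therefore $O(\varepsilon/\sqrt n)$ by (A4). The integrals with $j'\ne j$ are $O(\varepsilon)$, because $H_{z_{j'}}$ is constant near $z$.

For $j'=j$, (A2) shows that $H_z\hat p-\hat p(z)E_z$ has transform $O(\omega^{-2})$. By (A12), the integral equals
$$\hat p(z)\int w_zE_zh_z+O(\ell^{-2})=I_z/\ell+O(s\ell^{-2}).$$
Collecting terms proves the lemma. ∎

**Proof of Theorem 1.** Put $z=\log c$. The function $\mathcal L_c$ is a maximum of smooth $n$-Lipschitz functions of $\vartheta$, namely the normalized log-likelihoods for fixed $\tilde G$. It is therefore Lipschitz. Wherever it is differentiable, its derivative is that of a maximizing function, which is $n\nu(H_z)$.

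Integrate Lemma A8. For $|\delta|\le\ell^4/\sqrt n$ and $t=\delta\sqrt{nI_z/\ell}$,
$$\mathcal L_c(\theta+\delta)-\mathcal L_c(\theta)=tZ_z-t^2/2+O(\ell^{-1/3})(1+t^2).\tag{A13}$$
Lemmas A1 and A2 give $|\hat\theta-\theta|\le C\ell^3/\sqrt n$, so $\hat\theta$ lies in this range. Comparing the value of (A13) at $\hat\theta$ with its value at $t=Z_z$ gives
$$\sqrt{nI_z/\ell}\,(\hat\theta-\theta)=Z_z+o_p(1),\qquad LR_c(\theta)=Z_z^2+o_p(1).$$

If $|\theta|\le\ell^4/\sqrt n$, then (A13) also applies at $t=-\tau_n$. Hence
$$LR_c(0)=(Z_z+\tau_n)^2+O(\ell^{-1/3})(1+Z_z^2+\tau_n^2).\tag{A14}$$
If $|\theta|>\ell^4/\sqrt n$, Lemma A2 shows that every mixture without a jump is at squared Hellinger distance at least $\ell^6/(Cn)$ from $q$. Lemma A1 then gives
$$LR_c(0)\ge\ell^6/C.\tag{A15}$$
These facts prove the claims about $T(c)$. Lemma A8 at $t=-\tau_n$, together with (A4), gives (1). ∎

### A.4 Proof of Theorem 2

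Apply Lemma A3(i) to $F=H_z-h_z^-$. For $|\delta|\le\ell/\sqrt n$, Assumption 2 shows that $G-\delta g$ lies between $(1-\varepsilon)G$ and $(1+\varepsilon)G$. Let $q_\delta$ be the probability density proportional to
$$e^{\delta H_z}\,w\,\{k*(G-\delta g)\}=q\,e^{\delta H_z}(1-\delta\tilde F),\qquad\tilde F=WFp_0/p .$$
It satisfies the assumptions with $2M$, and its jump at $z$ is $\theta+\delta$.

Since $W|p_0-p|/p\le e^{CL^6-s/2}$, we have $|\tilde F|\le\ell^C$ and $\int(\tilde F-F)^2q\le\varepsilon$. By (A12), the function $d_\delta=q_\delta/q-1$ therefore satisfies
$$\int d_\delta\,q=0,\qquad\sup|d_\delta|\le\ell^C/\sqrt n,\qquad\|d_\delta-\delta h_z\|_{L^2(q)}\le|\delta|L^C/\ell.\tag{A16}$$

Take $\delta=\tau\sqrt{\ell/(nI_z)}$. Then $\sum_id_\delta(Y_i)=\tau Z_z+o_p(1)$ and $\sum_id_\delta^2(Y_i)=\tau^2+o_p(1)$. Expanding the logarithm gives the stated likelihood expansion.

The bound in (i) is the Hájek–Le Cam minimax bound for experiments converging to $\{N(\tau,1):\tau\in\mathbb R\}$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). The bound in (ii) follows from the Neyman–Pearson lemma and Le Cam's third lemma. Theorem 1 applies along $f_{n,\tau}$, whose information tends to $I(c)$. Both bounds are therefore attained. ∎

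### A.5 Proof of Theorem 3

We use the following result (Pickands, 1969; Bickel and Rosenblatt, 1973, Theorem A1 and Corollary A1). Let $\mathbb Z$ be a continuous, centered, stationary Gaussian process. Suppose that its covariance is square integrable and equals $1-C_0|x|+o(|x|)$ near zero. If $A,b\to\infty$ with $2C_0Ab\phi(b)\to\lambda\in(0,\infty)$, then $\Pr(\sup_{[0,A]}|\mathbb Z|\le b)\to e^{-\lambda}$.

**(i)** Here $w=1$, $I_z=p(z)$ and $\mathcal Fh_z^\circ(\omega)=e^{-i\omega z}\mathbf 1\{|\omega|>\Omega\}/(i\omega)$. Lemmas A1, A2 and A8 hold uniformly in $z$. Hence (A14) holds uniformly, with $\tau_n=0$. Locality and (A12) give
$$\sqrt\ell\,\big\|h_z\sqrt{p/p(z)}-h_z^\circ\big\|_2\le C/r.\tag{A17}$$

By Komlós, Major and Tusnády (1975), the empirical process can be coupled with a Brownian bridge so that their uniform distance is $O_p(\ell/\sqrt n)$. The total variation of $h_z$ is at most $\ell^C$, and $\int h_zp=O(\varepsilon)$. So, for a two-sided Brownian motion $\mathbb W$ and uniformly in $z$,
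$$Z_z=\sqrt\ell\int h_z\sqrt{p/p(z)}\,d\mathbb W+O_p(\varepsilon).$$

Define $\mathbb Z(\Omega z)=\sqrt\ell\int h_z^\circ\,d\mathbb W$. The difference between these two Gaussian processes has standard deviation $O(1/r)$, by (A17). Its increments have standard deviation at most $\ell^C|z-z'|^{1/2}$. Dudley's entropy bound gives
$$\sup_{z\in K}|Z_z-\mathbb Z(\Omega z)|=O_p(\sqrt L/r).$$

The covariance of $\mathbb Z$ is $\int_1^\infty\lambda^{-2}\cos(\lambda x)\,d\lambda$. It equals $1-\pi|x|/2+O(x^2)$ near zero and is $O(1/|x|)$ at infinity. Take $C_0=\pi/2$, $A=\Omega\log(\overline c/\underline c)$ and $b^2=2L+\log L+x$. Then
$$2C_0Ab\phi(b)\to\pi^{-1/2}\log(\overline c/\underline c)\,e^{-x/2}.$$
In particular, $\sup_K|\mathbb Z(\Omega z)|=O_p(\sqrt L)$. Therefore $LR^*=\sup_K\mathbb Z(\Omega z)^2+o_p(1)$, which proves (i).

**(ii)** The critical value is $2L\{1+o(1)\}$. Apply (A14) or (A15) at the true jump point.

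**(iii)** Choose $\beta<\beta_1<\beta_2<1$, and take $N=\lfloor\ell^{\beta_2}\rfloor$ equally spaced points $z$ in $K$. At each point, use the construction of Section A.4 with $\delta^2=2\beta L\ell/\{np(z)\}$. Denote the resulting perturbation by $d_z$, and put $\Lambda_z=\prod_i\{1+d_z(Y_i)\}$. These alternatives have $\tau_n^2=2\beta L\{1+o(1)\}$.

By (A16), (A17) and the decay of the covariance of $\mathbb Z$, uniformly over grid points $z\ne z'$,
$$n\int d_z^2p=2\beta L\{1+o(1)\},\qquad n\int d_zd_{z'}p=O\{L(r^{-1}+\ell^{\beta_2-1})\}=o(1).$$
Hence $E\Lambda_z\Lambda_{z'}\le1+o(1)$ under the null. Under the alternative indexed by $z$, $\log\Lambda_z$ has mean $\beta L\{1+o(1)\}$ and variance $O(L)$. So $\Lambda_z\le\ell^{\beta_1}$ with probability tending to one under that alternative, uniformly in $z$.

Under the null, $N^{-1}\sum_z\Lambda_z\mathbf 1\{\Lambda_z\le\ell^{\beta_1}\}$ thus has mean tending to one. Its second moment is at most $\ell^{\beta_1}/N+1+o(1)$. It follows that $N^{-1}\sum_z\Lambda_z\to1$ in $L^1$, which is the claim. ∎

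### A.6 Proof of Theorem 4

Let $\hat q$ be the fitted density on the log scale. Comparison with the true density and Lemma A1 give
$$nd_H^2(\hat q,q)+\hat m\ell^5\le m\ell^5+1+C(\ell^4+\hat m\ell).$$
Hence $\hat m\le m$ and $d_H^2(\hat q,q)\le C\ell^5/n$.

Suppose that no fitted jump lies within distance $d$ of $y_j$, where $d$ is below a small constant. Then $\hat q$ is $C$-Lipschitz on that neighborhood, while $q$ jumps by at least $1/C$. So $|\hat q-q|\ge1/C$ on one half of the neighborhood, and $d_H^2(\hat q,q)\ge d/C$. Every $y_j$ therefore has a fitted jump within $C\ell^5/n$, and $\hat m=m$.

Moving the fitted jumps to the $y_j$ changes $\hat q$ by $O(\ell^5/n)$ in $L^1$. Lemma A2 then shows that $\delta=\hat\theta-\theta$ satisfies $|\delta|\le\ell^4/\sqrt n$. The fitted weight is thus admissible, in case (a).

Since $\hat\theta$ is an interior maximizer, $\nu(H_{\log\hat c_j})=0$. It follows that $\nu(H_{y_j})=O(\ell^C/n)$, and Lemma A8 gives $t_j=Z_{y_j}+o_p(1)$ for every $j$. The functions $h_{y_j}$ are local at separated points, so their covariances are $O(\varepsilon)$. The multivariate Lindeberg theorem completes the proof. ∎
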